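\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\title{McKean-Vlasov games of commodity production, consumption and trading:\\
equilibrium for any horizon and any number of players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a commodity market with linear price impact, in which producers and consumers control the drift and the volatility of their rates, face independent noises and are penalized by the variance of the price. For two players, A\"id, Bonesini, Callegaro and Campi found an open-loop Nash equilibrium under a restriction on the horizon and a sign condition on the solution of a Riccati equation. We remove both hypotheses, prove uniqueness and solve the Riccati equations in closed form. Existence and uniqueness hold for any number of heterogeneous players with time-independent quadratic costs, even if each player weights the variance by her own measure on the time axis. The proof embeds the Riccati equation in a larger one that preserves Markov generators. For constant risk weights, we also prove existence with coercive convex costs and constraints, under a feasibility condition. A three-player example shows that equilibria may fail to exist when costs and risk weights both depend on time. Finally, when the two players differ only in their risk aversions, we prove that they agree on a nonzero forward position and we determine the sign of the risk premium.
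\end{abstract}

\noindent\textbf{MSC2020 subject classification}: 49N10, 91A15, 91G30.

\section{Introduction}

In this paper, we consider a market in which finitely many large firms produce or consume a commodity. Each firm pays to adjust the drift of its rate and to reduce its volatility. The spot price is an affine function of all the rates. The firms hold forward contracts, and their aversion to the resulting risk is expressed by a penalty on the variance of the price. The payoffs therefore depend on the law of the state, and the game is of McKean-Vlasov type.

The model with one producer and one consumer is due to A\"id, Bonesini, Callegaro and Campi \cite{ABCC}. Their main result \cite[Theorem 3.1]{ABCC} provides an open-loop Nash equilibrium under two hypotheses. Hypothesis (A1) asks that the horizon be smaller than the existence time $T_{max}$ of two nonsymmetric matrix Riccati equations. Hypothesis (A2) asks that the denominators of the equilibrium volatilities, which involve the solution of the first equation, be positive. Neither is expressed in terms of the data, and uniqueness of the equilibrium is not addressed. The forward agreement and its risk premium are then computed numerically.

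To our knowledge, the general theory does not dispose of these hypotheses. As observed in \cite{ABCC}, the model falls outside the framework of Miller and Pham \cite{MP}. Chen, Djehiche and Hamad\`ene \cite{CDH} treat arbitrary horizons under a monotonicity condition and a smallness condition on the mean-field terms. The $\alpha$-potential method \cite{GLZ,HS} handles heterogeneous players, but in general it yields approximate equilibria. Results without a restriction on the horizon are known for some other market games, such as the liquidation game of Schied and Zhang \cite{SZ} and the closed-loop trading game of Fiechtner and Blanchet \cite{FB}. In the present model the volatility is controlled, so that it is not enough to exclude a blow-up of the Riccati solution. One must also control the sign of its diagonal.

\paragraph{Mathematical results.}
Our main result, Theorem \ref{thm:main}, concerns $N$ players with time-independent quadratic costs. It states that there is exactly one open-loop Nash equilibrium on every horizon. Each player may weight the variance of the price by an arbitrary finite measure in time. This covers the integrated variance of \cite{ABCC}, the variance at maturity, and penalties at several delivery dates. For the game of \cite{ABCC}, it shows that (A1) and (A2) can be deleted and gives the equilibrium in closed form (Corollary \ref{cor:two}).

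The main idea is to treat the price as an additional coordinate. After a change of signs, the coefficient of the enlarged Riccati equation is the transpose of a Markov generator, and the equation preserves this structure. This gives global existence and the sign of the diagonal at the same time. Quadratic equations for generators are classical in Wiener-Hopf theory, see Rogers \cite{Rog}. Monotone iteration for Riccati differential equations with $M$-matrix coefficients is also known, see Fital and Guo \cite{FG}. Our contribution here is the embedding of the game in this class.

Theorem \ref{thm:convex} leaves the linear-quadratic setting. For constant risk weights, it gives existence on every horizon with coercive convex costs, under a feasibility condition. The costs may take the value $+\infty$, so that one can impose nonnegative rates, capacities and ramping limits. Uniqueness holds when the risk weights are not too dispersed. The proof freezes the expected price, which leaves a weighted potential game in the sense of Monderer and Shapley \cite{MS}, and then looks for a fixed point. Potentials and fixed points were combined in a different setting by Blanchet and Carlier \cite{BC}. Proposition \ref{prop:counter} shows that the time-independence assumed in each of the two theorems cannot be dropped.

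\paragraph{Economic insights.}
With the quadratic costs of Theorem \ref{thm:main}, every player keeps her volatility below its nominal level. If, moreover, risk weights are constant and volatility control is costly, her volatility decreases with her own risk aversion and \emph{increases} with that of any other player. In other words, firms free-ride on the stabilization paid for by the others. When the producer and the consumer of \cite{ABCC} differ only in their risk aversions, we prove that a nonzero forward agreement exists. Its unit price exceeds the expected spot price exactly when the producer is the more risk-averse party. This was a numerical finding of \cite{ABCC}.

\paragraph{Organization of the paper.}
Section \ref{sec:model} presents the model and Section \ref{sec:nash} the results on equilibria. The two theorems are proved in Sections \ref{sec:proof} and \ref{sec:convex}. Section \ref{sec:premium} deals with the forward agreement. The counterexample is in the appendix.

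\paragraph{Notations.}
For an integrable random variable $\xi$ we put $\bar\xi=\E[\xi]$ and $\tilde\xi=\xi-\bar\xi$. The variance is denoted by $\V$. The scalar product and the norm of $L^2(\Omega\times[0,T])$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and strategies that agree $dt\otimes d\mathbb P$-a.e.\ are identified. We write $\one$ for a column of ones, $e_i$ for the coordinate vectors and $\delta_T$ for the Dirac mass at $T$. An integral $\int_s^t$ against a measure is taken over $(s,t]$.

\section{The model}\label{sec:model}

\subsection{Market model}

Fix $T>0$ and $N\ge1$. Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions and carry a standard $N$-dimensional $\mathbb F$-Brownian motion $W$. Let $\mathcal A$ be the Hilbert space of square-integrable, progressively measurable, $\R^2$-valued processes.

We measure the rate of player $i$ by its signed contribution $X^i$ to the spot price $S$. She chooses $\alpha^i=(u^i,z^i)\in\mathcal A$, and
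\[
dX^i_t=u^i_t\,dt+z^i_t\,dW^i_t,\qquad S_t=s_0+\sum_{j=1}^N X^j_t,
\]
where $s_0\in\R$ and $X_0\in\R^N$ are given. She maximizes
\begin{equation}\label{eq:J}
J_i(\alpha)=\E\Big[\int_0^T\!\big\{X^i_t(r_i-S_t)-C_i(t,X^i_t,u^i_t,z^i_t)\big\}dt+\int_0^T\! S_t\,\nu_i(dt)\Big]-\int_0^T\!\V[S_t]\,a_i(dt).
\end{equation}
Here $r_i\in\R$ is her break-even price and $C_i\ge0$ is her cost. The finite signed measure $\nu_i$ on $(0,T]$ is her schedule of forward deliveries. The finite nonnegative measure $a_i$ on $(0,T]$ is her \emph{risk weight}. We set
\[
b_i(dt)=dt+2a_i(dt).
\]
We say that the risk weights are \emph{constant} if $b_i(dt)=\beta_i\,dt$ for some numbers $\beta_i\ge1$. The main case is that of quadratic costs,
\begin{equation}\label{eq:Q}
C_i(t,x,u,z)=\frac{\kappa_i}{2}u^2+\frac{l_i}{2}(z-\sigma_i)^2,\qquad \kappa_i>0,\quad l_i\ge0,\quad \sigma_i>0.
\end{equation}

\begin{definition}
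A profile $\alpha\in\mathcal A^N$ is an (open-loop) \emph{Nash equilibrium} if, for each $i$, the strategy $\alpha^i$ maximizes $J_i$ over $\mathcal A$ when the processes $\alpha^j$, $j\ne i$, are held fixed.
\end{definition}

\subsection{The two-player game and the forward agreement}\label{sec:two}

In \cite{ABCC}, a producer controls the drift $u$ and the volatility $z$ of a rate $q$, and a consumer controls the drift $v$ and the volatility $y$ of a rate $c$. The price is $S=s_0-\rho_pq+\gamma\rho_cc$. The producer sells $\lambda$ units forward for the amount $F$. The payoffs are
\begin{align*}
J_p^{\lambda,F}&=\E\Big[\int_0^T\!\Big\{qS-\frac{k_p}2u^2-\frac{\ell_p}2(z-\sigma_p)^2\Big\}dt+F-\lambda S_T\Big]-\eta_p\lambda^2\!\int_0^T\!\V[S_t]dt,\\
J_c^{\lambda,F}&=\E\Big[\int_0^T\!\Big\{c\big(p_0-\gamma\delta-(\gamma-p_1)S\big)-\frac{k_c}2v^2-\frac{\ell_c}2(y-\sigma_c)^2\Big\}dt-F+\lambda S_T\Big]\\
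&\qquad-\eta_c\lambda^2\!\int_0^T\!\V[S_t]dt .
\end{align*}
Here $\lambda,F\in\R$ and $\ell_p,\ell_c\ge0$. The other parameters and $q_0,c_0$ are positive, and $\gamma>p_1$. (The positivity of $k_p,k_c$ is implicit in \cite[Theorem 3.1]{ABCC}, whose formulas divide by them.)

This is a special case of \eqref{eq:J}--\eqref{eq:Q}. Change the sign of the producer's Brownian motion and put
\begin{gather*}
L=\diag(-\rho_p,\gamma\rho_c),\qquad X=L(q,c)^\top,\qquad \theta_1=\frac1{\rho_p},\qquad \theta_2=\frac{\gamma-p_1}{\gamma\rho_c},\\
(\kappa_1,l_1)=\frac{(k_p,\ell_p)}{\rho_p},\qquad (\kappa_2,l_2)=\frac{(k_c,\ell_c)}{\gamma\rho_c(\gamma-p_1)},\qquad \sigma_1=\rho_p\sigma_p,\qquad\sigma_2=\gamma\rho_c\sigma_c,\\
r=\Big(0,\frac{p_0-\gamma\delta}{\gamma-p_1}\Big)^{\!\top},\quad
\nu=\Big(-\frac\lambda{\theta_1},\frac\lambda{\theta_2}\Big)^{\!\top}\delta_T,\quad
\beta_1=1+\frac{2\eta_p\lambda^2}{\theta_1},\quad\beta_2=1+\frac{2\eta_c\lambda^2}{\theta_2}.
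\end{gather*}
Then $J_p^{\lambda,F}=\theta_1J_1+F$ and $J_c^{\lambda,F}=\theta_2J_2-F$, so the two games have the same equilibria.

Let $J_p^*(\lambda,F)$ and $J_c^*(\lambda,F)$ be the equilibrium payoffs. Following \cite{ABCC}, the indifference prices are
\[
F_p^\lambda=J_p^*(0,0)-J_p^*(\lambda,0),\qquad F_c^\lambda=J_c^*(\lambda,0)-J_c^*(0,0).
\]
A \emph{forward agreement} is a quantity $\lambda^*$ such that $F_p^{\lambda^*}=F_c^{\lambda^*}=:F^*$. If $\lambda^*\neq0$, its \emph{risk premium} is $F^*/\lambda^*-\E[S_T]$.

\section{Nash equilibrium}\label{sec:nash}

\subsection{Main results}

Let $b=(b_1,\dots,b_N)^\top$ and
\[
D=\diag(1/\kappa_1,\dots,1/\kappa_N),\qquad M(dt)=I\,dt+b(dt)\one^\top,\qquad \widehat M=I+\one\one^\top .
\]
We consider the following equations on $[0,T]$, for matrices $P,\widehat P$ and a vector $h$:
\begin{align}
P(t)&=\int_t^T M(ds)-\int_t^T PDP\,ds,\qquad \widehat P(t)=\int_t^T\big(\widehat M-\widehat PD\widehat P\big)ds,\label{eq:ric}\\
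h(t)&=\int_t^T\big(s_0\one-r-\widehat PDh\big)ds-\int_t^T\nu(ds).\label{eq:h}
\end{align}

\begin{theorem}\label{thm:main}
Let the costs be given by \eqref{eq:Q}. For every $N$, every $T$ and all measures $a_i,\nu_i$, the following hold.
\begin{enumerate}
\item The system \eqref{eq:ric}--\eqref{eq:h} has a unique bounded solution, and $P_{ii}(t)>0$ for all $i$ and $t<T$.
\item There is exactly one Nash equilibrium. It is given for $t<T$ by
\begin{equation}\label{eq:eq}
u^*_t=-D\big(P(t)\tilde X_t+\widehat P(t)\bar X_t+h(t)\big),\qquad z^*_i(t)=\frac{l_i\sigma_i}{l_i+P_{ii}(t)}\in[0,\sigma_i).
\end{equation}
\item The equilibrium payoffs are
\begin{align*}
J_i^*&=\int_0^T\Big\{\bar X^i(r_i-\bar S)-\frac{\kappa_i}2(\bar u^{*,i})^2\Big\}dt+\int_0^T\bar S\,d\nu_i-\mathcal R_i,\\
\mathcal R_i&=\int_0^T\Big\{(V\one)_i+\frac{(PVP^\top)_{ii}}{2\kappa_i}+\frac{l_i}2(z_i^*-\sigma_i)^2\Big\}dt+\int_0^T\one^\top V\one\,da_i ,
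\end{align*}
where $V'=-DPV-V(DP)^\top+\diag(z^*)^2$ and $V(0)=0$.
\item Suppose that the risk weights are constant and that $\nu=n\delta_T$ with $n\in\R^N$. Then $D(I+\beta\one^\top)$ and $D\widehat M$ are diagonalizable with positive eigenvalues. Let $\Gamma$ and $\widehat\Gamma$ be their principal square roots, and let $x^\circ=\widehat M^{-1}(r-s_0\one)$. For $t<T$,
\begin{gather*}
P(t)=D^{-1}\Gamma\tanh(\Gamma(T-t)),\qquad \widehat P(t)=D^{-1}\widehat\Gamma\tanh(\widehat\Gamma(T-t)),\\
h(t)=-\widehat P(t)x^\circ-D^{-1}\cosh(\widehat\Gamma(T-t))^{-1}Dn,
\end{gather*}
and the equilibrium state is given by
\begin{align}
\bar X_t&=x^\circ+\frac{\cosh(\widehat\Gamma(T-t))}{\cosh(\widehat\Gamma T)}(X_0-x^\circ)+\frac{\sinh(\widehat\Gamma t)}{\widehat\Gamma\cosh(\widehat\Gamma T)}Dn,\label{eq:mean}\\
\tilde X_t&=\int_0^t\frac{\cosh(\Gamma(T-t))}{\cosh(\Gamma(T-s))}\diag(z^*(s))\,dW_s.\label{eq:fluct}
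\end{align}
\end{enumerate}
\end{theorem}

In the next statement, $K_p,K_c,\Lambda_p,\Lambda_c,\pi,\widehat\pi$ are the Riccati coefficients of \cite[Section 3.1]{ABCC}, and $\Theta=\diag(\theta_1,\theta_2)$.

\begin{corollary}\label{cor:two}
The game of Section \ref{sec:two} has exactly one Nash equilibrium, for every $T,\lambda,F$. The Riccati system of \cite{ABCC} is solvable on every horizon, with
\begin{equation}\label{eq:dict}
\diag(K_p,K_c)+\pi=-\tfrac12\Theta LPL,\qquad \diag(\Lambda_p,\Lambda_c)+\widehat\pi=-\tfrac12\Theta L\widehat PL .
\end{equation}
In particular, $K_p+\pi_{11}$ and $K_c+\pi_{22}$ are negative on $[0,T)$. Thus \textup{(A1)} always holds. Hypothesis \textup{(A2)}, which reads $\ell_p>2(K_p+\pi_{11})$ and $\ell_c>2(K_c+\pi_{22})$ on $[0,T]$, holds whenever $\ell_p,\ell_c>0$.
\end{corollary}

We turn to costs that need not be quadratic.

\begin{theorem}\label{thm:convex}
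Let the risk weights be constant. Assume the following for each $i$.
\begin{itemize}
\item[\textbf{(C1)}] $C_i=f_i(t,x,u)+g_i(t,z)$, where $f_i,g_i$ are Borel functions with values in $[0,+\infty]$, convex and lower semicontinuous for each fixed $t$. Moreover, $C_i\ge\varepsilon(u^2+z^2)-1/\varepsilon$ for some $\varepsilon>0$.
\item[\textbf{(C2)}] Some deterministic strategy $\alpha^i_\circ=(u^i_\circ,z^i_\circ)\in\mathcal A$ has finite expected cost $\E\int_0^TC_i\,dt$, and either $z^i_\circ=0$ or $f_i$ does not depend on $x$.
\end{itemize}
Then a Nash equilibrium exists, for every $N$ and $T$. It is unique if
\begin{equation}\label{eq:disp}
\Big(\sum_i\beta_i\Big)\Big(\sum_i\beta_i^{-1}\Big)<(N+2)^2 .
\end{equation}
\end{theorem}

\begin{proposition}\label{prop:counter}
There is a game with $N=3$ that has no Nash equilibrium, in which the costs are $\frac12\kappa_i(t)u^2+\frac12(z-1)^2$ with positive step functions $\kappa_i$, and the densities of the risk weights are step functions.
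\end{proposition}

\subsection{Comments}

\begin{enumerate}
\item For constant risk weights, $M$ becomes symmetric when its $i$-th row is divided by $\beta_i$. A symmetrization by constant positive factors is possible only if the measures $b_i$ are proportional. This fails as soon as one player penalizes the variance at maturity and another the integrated variance. Parts 1--3 of Theorem \ref{thm:main} use no symmetry.

\item Conditions (C1)--(C2) hold, with $\alpha^i_\circ=0$, if one adds to \eqref{eq:Q} the constraints that $X^i$ stays in a closed interval containing $X^i_0$ and that $u^i,z^i$ stay in closed intervals containing $0$. Hence the game of \cite{ABCC} still has an equilibrium when $q$ and $c$ must remain nonnegative. For $N=2$, condition \eqref{eq:disp} says that $\max(\beta_1/\beta_2,\beta_2/\beta_1)<7+4\sqrt3$. We do not know whether uniqueness in Theorem \ref{thm:convex} can fail without \eqref{eq:disp}.

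\item The game of Proposition \ref{prop:counter} satisfies (C1)--(C2). So the risk weights in Theorem \ref{thm:convex}, and the coefficients $\kappa_i$ in Theorem \ref{thm:main}, cannot be replaced by general step functions of time.

\item In the setting of Theorem \ref{thm:main}, part 4, put $\tau=T-t$, $\omega_k=(k-\frac12)\pi/\tau$ and $m_{jk}=1+\kappa_j\omega_k^2$. Apply the expansion $\sqrt x\tanh(\tau\sqrt x)=\frac2\tau\sum_{k\ge1}x/(x+\omega_k^2)$ to $\Gamma^2$, and invert $I+\omega_k^2D^{-1}+\beta\one^\top$ by the Sherman-Morrison formula. This gives
\[
P_{ii}(t)=\frac{2\kappa_i}{\tau}\sum_{k\ge1}\frac1{m_{ik}}\Big(1+\kappa_i\omega_k^2\,\frac{\beta_i/m_{ik}}{1+\sum_j\beta_j/m_{jk}}\Big).
\]
Each term increases with $\beta_i$ and decreases with $\beta_j$ for $j\neq i$. Hence, if $l_i>0$, then $z_i^*(t)$ is strictly decreasing in $\beta_i$ and strictly increasing in $\beta_j$.
\end{enumerate}

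\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{The solution approach}

The proof has four steps:
\begin{itemize}
\item[1)] we characterize all equilibria by first-order conditions;
\item[2)] we solve these conditions in terms of a solution of \eqref{eq:ric};
\item[3)] we solve \eqref{eq:ric} on $[0,T]$ by passing to dimension $N+1$;
\item[4)] we compute the strategies and the payoffs.
\end{itemize}
In the first two steps the $\kappa_i$ may be positive step functions of time. We use this in the appendix.

\subsection{First step: first-order conditions}

Given $\alpha\in\mathcal A^N$, define an $\R^N$-valued process by $A_0=0$ and
\[
dA_t=M(dt)\tilde X_t+(\widehat M\bar X_t+s_0\one-r)\,dt-\nu(dt).
\]
In coordinates, $dA^i_t=(X^i_t+S_t-r_i)dt+2\tilde S_t\,a_i(dt)-\nu_i(dt)$. Since $\E[\sup_t|X_t|^2]<\infty$, the total variation of $A$ is square-integrable. Let $Y$ be the c\`adl\`ag version of
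\[
Y_t=\E[A_T-A_t\mid\mathcal F_t].
\]
Then $Y^i+A^i$ is a square-integrable martingale. By the Kunita-Watanabe decomposition, its covariation with $W^i$ is $\int_0^\cdot Z^i_t\,dt$ for a square-integrable process $Z^i$.

\begin{lemma}\label{lem:foc}
The profile $\alpha$ is a Nash equilibrium if and only if, a.e.,
\[
u=-DY\qquad\text{and}\qquad l_i(z^i-\sigma_i)+Z^i=0\quad\text{for all }i.
\]
\end{lemma}

\begin{proof}
Perturb $\alpha^i$ by $(v,w)\in\mathcal A$. Both $X^i$ and $S$ change by $\xi_t=\int_0^tv\,ds+\int_0^tw\,dW^i$. The change in $-J_i$ is the sum of the linear term
\[
\E\int_0^T\xi\,dA^i+\langle\kappa_iu^i,v\rangle+l_i\langle z^i-\sigma_i,w\rangle
\]
and of the nonnegative quadratic term $\|\xi\|^2+\int_0^T\V[\xi]\,da_i+\frac12\langle\kappa_iv,v\rangle+\frac{l_i}2\|w\|^2$. So $\alpha^i$ is a best response if and only if the linear term vanishes for all $(v,w)$. Since $\xi_0=0$ and $Y_T=0$, integration by parts in $\xi Y^i$ gives
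\[
\E\int_0^T\xi\,dA^i=\langle Y^i,v\rangle+\langle Z^i,w\rangle .
\]
The stochastic integrals have zero mean by the Burkholder-Davis-Gundy inequality, because $\sup_t|\xi_t|$ and $\sup_t|Y_t|$ are square-integrable. The lemma follows.
\end{proof}

\subsection{Second step: decoupling}

\begin{lemma}\label{lem:dec}
Suppose that \eqref{eq:ric} has a bounded solution, and let $h$ solve the linear equation \eqref{eq:h}. Then $\alpha\in\mathcal A^N$ is a Nash equilibrium if and only if, a.e.,
\[
u=-D(P\tilde X+\widehat P\bar X+h)\qquad\text{and}\qquad(l_i+P_{ii})z^i=l_i\sigma_i\quad\text{for all }i.
\]
\end{lemma}

\begin{proof}
For any $\alpha$, put $\widehat Y=P\tilde X+\widehat P\bar X+h$ and $\epsilon=u+D\widehat Y$. The process $X$ is continuous, and $P,\widehat P,h$ are c\`adl\`ag with finite variation. So \eqref{eq:ric}--\eqref{eq:h} and the product rule give
\begin{equation}\label{eq:dY}
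d\widehat Y=-dA+(P\tilde\epsilon+\widehat P\bar\epsilon)\,dt+P\diag(z)\,dW,\qquad\widehat Y_T=0.
\end{equation}
Hence
\[
\widehat Y_t-Y_t=-\E\Big[\int_t^T(P\tilde\epsilon+\widehat P\bar\epsilon)\,ds\;\Big|\;\mathcal F_t\Big].
\]
If $u=-D\widehat Y$, then $\epsilon=0$ and so $\widehat Y=Y$. If $u=-DY$, then $\epsilon=D(\widehat Y-Y)$, and Gronwall's lemma applied to $\E|\widehat Y_t-Y_t|$ gives $\widehat Y=Y$ and $\epsilon=0$. Thus the conditions $u=-DY$ and $u=-D\widehat Y$ are equivalent. When they hold, \eqref{eq:dY} shows that $Z^i=P_{ii}z^i$. We conclude by Lemma \ref{lem:foc}.
\end{proof}

\subsection{Third step: global solution of the Riccati equation}

Now the numbers $d_i=1/\kappa_i$ are constants. We prove part 1 of the theorem. Bounded solutions are unique by Gronwall's lemma. The equation for $\widehat P$ is the equation for $P$ with all $a_i=0$, and \eqref{eq:h} is linear. It therefore suffices to construct $P$ and to check the sign of its diagonal.

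\paragraph{Sub-step 3.1: the price as an additional coordinate.}
Index the coordinates of $\R^{N+1}$ by $0,\dots,N$. The linear map
\[
\iota x=(\one^\top x,-x_1,\dots,-x_N)^\top
\]
is a bijection from $\R^N$ onto the hyperplane of vectors with zero sum. Define a matrix of measures, with zeros in the blank positions, by
\[
\mathcal Q(dt)=\begin{pmatrix}
\sum_id_ib_i(dt)&-d_1\,dt&\cdots&-d_N\,dt\\
-d_1b_1(dt)&d_1\,dt&&\\
\vdots&&\ddots&\\
-d_Nb_N(dt)&&&d_N\,dt
\end{pmatrix}.
\]
Its off-diagonal entries are nonpositive and its columns sum to zero. Moreover,
\begin{equation}\label{eq:inter}
\mathcal Q(dt)\,\iota=\iota\,DM(dt).
\end{equation}
Indeed, apply both sides to $x\in\R^N$. For $i\ge1$, the $i$-th coordinate of each is $-d_ib_i(dt)\one^\top x-d_ix_i\,dt$, and the coordinates of each sum to zero.

\paragraph{Sub-step 3.2: the enlarged equation.}
We construct a bounded solution of
\begin{equation}\label{eq:big}
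\mathcal G(t)=\int_t^T\mathcal Q(ds)-\int_t^T\mathcal G(s)^2ds .
\end{equation}
Let $\mu$ be the trace of $\mathcal Q$, and put $\zeta(t)=\mu((t,T])$ and $\mathcal B=\mu I-\mathcal Q$. The entries of $\mathcal B$ are nonnegative measures, and each of its columns sums to $\mu$. Put $e(t,s)=\exp(-2\int_t^s\zeta)$. For a finite signed measure $\varrho$ and a bounded measurable function $y$ on $[0,T]$, variation of constants gives
\begin{equation}\label{eq:voc}
y(t)=\int_t^Te(t,s)\varrho(ds)\ \ \forall t\quad\Longleftrightarrow\quad y(t)=\int_t^T\varrho(ds)-2\int_t^T\zeta y\,ds\ \ \forall t.
\end{equation}
In particular,
\begin{equation}\label{eq:zeta}
\zeta(t)=\int_t^Te(t,s)\big\{\mu(ds)+2\zeta(s)^2ds\big\}.
\end{equation}
Let $\mathcal K$ be the set of measurable matrix functions $H$ with nonnegative entries such that each column of $H(t)$ has sum at most $\zeta(t)$. For $H\in\mathcal K$, define
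\[
\mathcal N(H)(t)=\int_t^Te(t,s)\big\{\mathcal B(ds)+(\zeta(s)^2I+H(s)^2)\,ds\big\}.
\]
The column sums of $H^2$ are at most $\zeta^2$. By \eqref{eq:zeta}, $\mathcal N$ therefore maps $\mathcal K$ into itself. It also preserves the entrywise order on $\mathcal K$. So the iterates $\mathcal N^k(0)$ increase to some $H\in\mathcal K$, and $H=\mathcal N(H)$ by monotone convergence. By \eqref{eq:voc},
\[
H(t)=\int_t^T\mathcal B(ds)+\int_t^T(\zeta I-H)^2ds .
\]
This says that $\mathcal G=\zeta I-H$ solves \eqref{eq:big}. For $i\ge1$ and $t<T$ we also obtain
\begin{equation}\label{eq:signs}
\mathcal G_{ii}(t)=\zeta(t)-H_{ii}(t)\ge0,\qquad-\mathcal G_{i0}(t)=H_{i0}(t)\ge d_i\int_t^Te(t,s)\,b_i(ds)>0 .
\end{equation}

\paragraph{Sub-step 3.3: back to dimension $N$.}
By \eqref{eq:big}, the row vector $y=\one^\top\mathcal G$ satisfies $y(t)=-\int_t^Ty\,\mathcal G\,ds$, so it vanishes. Thus the range of $\mathcal G(t)$ lies in that of $\iota$, and there is a unique $N\times N$ matrix $G(t)$ with $\mathcal G(t)\iota=\iota G(t)$. Since $\iota e_j=e_0-e_j$, its entries are
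\[
G_{ij}=\mathcal G_{ij}-\mathcal G_{i0}.
\]
Multiply \eqref{eq:big} on the right by $\iota$. Using \eqref{eq:inter}, the identity $\mathcal G^2\iota=\iota G^2$ and the injectivity of $\iota$, we get
\[
G(t)=\int_t^TDM(ds)-\int_t^TG^2ds .
\]
As $D$ is constant, $P=D^{-1}G$ is a bounded solution of the first equation in \eqref{eq:ric}. By \eqref{eq:signs}, $P_{ii}=\kappa_i(\mathcal G_{ii}-\mathcal G_{i0})>0$ on $[0,T)$. This proves part 1.

\subsection{Fourth step: strategies and payoffs}

By part 1 and Lemma \ref{lem:dec}, a profile in $\mathcal A^N$ is an equilibrium if and only if it satisfies \eqref{eq:eq}. In that case the state solves
\begin{equation}\label{eq:closed}
\bar X'=-D(\widehat P\bar X+h),\quad\bar X_0=X_0,\qquad d\tilde X=-DP\tilde X\,dt+\diag(z^*)\,dW,\quad\tilde X_0=0 .
\end{equation}
These linear equations have bounded coefficients. They have a unique solution, which is square-integrable, and its component $\tilde X$ is centered. Through \eqref{eq:eq}, this solution defines a profile in $\mathcal A^N$ whose state is $\bar X+\tilde X$. This proves part 2.

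By It\^o's formula, $\E[\tilde X_t\tilde X_t^\top]=V(t)$. Splitting each quadratic term of \eqref{eq:J} into its mean and centered parts gives part 3.

For part 4, note that
\[
D(I+\beta\one^\top)=\big(D\diag(\beta)\big)\big(\diag(\beta)^{-1}+\one\one^\top\big)
\]
is a product of two symmetric positive definite matrices. It is therefore similar to such a matrix. The case $\beta=\one$ gives the same for $D\widehat M$. The function $G=\Gamma\tanh(\Gamma(T-t))$ satisfies $G'=G^2-\Gamma^2$ and $G(T)=0$, which yields the formula for $P$. The same computation applies to $\widehat P$. The stated function $h$ satisfies $h'=\widehat PDh+\widehat Mx^\circ$ and $h(T-)=-n$, as \eqref{eq:h} requires. Finally, differentiation shows that \eqref{eq:mean}--\eqref{eq:fluct} solve \eqref{eq:closed}. \qed

\begin{proof}[Proof of Corollary \ref{cor:two}]
The first claim follows from Theorem \ref{thm:main} and Section \ref{sec:two}. Let $R=-2\diag(1/k_p,1/k_c)$. Adding the scalar equations for $K_p,K_c$ to the equation for $\pi$ in \cite{ABCC}, one finds that the latter is equivalent to the following equation for $\Pi=\diag(K_p,K_c)+\pi$:
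\[
\Pi'=\Pi R\Pi+\begin{pmatrix}\rho_p+\eta_p\lambda^2\rho_p^2&-\frac{\gamma\rho_c}2-\rho_p\gamma\rho_c\eta_p\lambda^2\\[2pt]
-\frac{\rho_p(\gamma-p_1)}2-\rho_p\gamma\rho_c\eta_c\lambda^2&\gamma\rho_c(\gamma-p_1)+\eta_c\lambda^2\gamma^2\rho_c^2\end{pmatrix},\quad\Pi(T)=0.
\]
The constant matrix equals $\frac12\Theta L(I+\beta\one^\top)L$, and $LR\Theta L=-2D$. Hence $-\frac12\Theta LPL$ is the solution. The equation for $\diag(\Lambda_p,\Lambda_c)+\widehat\pi$ is the same with $\lambda=0$. This proves \eqref{eq:dict}. The remaining claims follow from $P_{ii}>0$ on $[0,T)$ and $P(T)=0$.
\end{proof}

\section{Proof of Theorem \ref{thm:convex}}\label{sec:convex}

\subsection{Preliminary reformulation of the problem}

Put $\Sigma=\sum_jX^j$ and
\[
\Phi_i(\alpha^i)=\E\int_0^TC_i(t,X^i,u^i,z^i)\,dt+(s_0-r_i)\int_0^T\bar X^i\,dt-\int_0^T\bar X^i\,d\nu_i .
\]
This functional is convex, finite at $\alpha^i_\circ$, and lower semicontinuous on $\mathcal A$ by Fatou's lemma. Its last two terms are continuous and affine in $\alpha^i$, so (C1) gives $\Phi_i(\alpha^i)\ge\frac\varepsilon2\|\alpha^i\|^2-C$. In this section, $C$ denotes constants that depend only on the data.

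Up to terms that do not involve $\alpha^i$,
\[
-J_i=\Phi_i(\alpha^i)+\langle X^i,\Sigma\rangle+\tfrac12(\beta_i-1)\|\tilde\Sigma\|^2 .
\]
The last two terms form a convex quadratic function of $X^i$, with gradient $X^i+\beta_i\Sigma-(\beta_i-1)\bar\Sigma$. For a deterministic $m\in L^2([0,T])$, consider the following conditions on $\alpha\in\mathcal A^N$: for each $i$, $\Phi_i(\alpha^i)<\infty$ and
\begin{equation}\label{eq:VI}
\big\langle X^i+\beta_i\Sigma-(\beta_i-1)m,\;X^i-X'\big\rangle\le\Phi_i(\alpha')-\Phi_i(\alpha^i)\qquad\text{for all }\alpha'\in\mathcal A,
\end{equation}
where $X'$ is the state of player $i$ under $\alpha'$. Then $\alpha$ is a Nash equilibrium if and only if \eqref{eq:VI} holds with $m=\bar\Sigma$. Sufficiency follows from convexity. For necessity, note that a best response has finite cost by (C2), compare $\alpha^i$ with $\alpha^i+s(\alpha'-\alpha^i)$, and let $s\downarrow0$.

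\subsection{First step: the game with frozen mean}

For fixed $m$, the functional
\[
\Psi_m(\alpha)=\sum_i\frac1{\beta_i}\Big\{\Phi_i(\alpha^i)+\frac12\|X^i\|^2-(\beta_i-1)\langle m,X^i\rangle\Big\}+\frac12\|\Sigma\|^2
\]
is proper, convex, lower semicontinuous and coercive on $\mathcal A^N$. So it has a minimizer $\alpha^m$. Varying one component at a time shows that $\alpha^m$ satisfies \eqref{eq:VI}.

Take solutions of \eqref{eq:VI} for two values of $m$, and denote differences by $\Delta$. Testing each solution against the other and adding, we find
\begin{equation}\label{eq:diff}
\big\langle\Delta X^i+\beta_i\Delta\Sigma-(\beta_i-1)\Delta m,\;\Delta X^i\big\rangle\le0 .
\end{equation}
Dividing by $\beta_i$ and summing gives
\[
\sum_i\beta_i^{-1}\|\Delta X^i\|^2+\|\Delta\Sigma\|^2\le\|\Delta m\|\sum_i\|\Delta X^i\| .
\]
A state determines its drift and its volatility, so $\alpha^m$ is unique. Let $\mathcal Tm$ be the function $\bar\Sigma$ associated with $\alpha^m$. The last estimate shows that $\mathcal T$ is Lipschitz on $L^2([0,T])$.

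If $m$ stays in a bounded set, the inequality $\Psi_m(\alpha^m)\le\Psi_m(\alpha_\circ)$ bounds $\alpha^m$ in $\mathcal A^N$. Then $\mathcal Tm$ is bounded in $H^1(0,T)$. So $\mathcal T$ maps bounded sets to relatively compact sets.

\subsection{Second step: a priori bounds and fixed point}

We use Schaefer's theorem \cite[Theorem 11.3]{GT}. It states that a continuous self-map $\mathcal T$ of a Banach space, which maps bounded sets to relatively compact sets, has a fixed point if the solutions of $m=\vartheta\mathcal Tm$, $\vartheta\in[0,1]$, form a bounded set.

We first bound the centered states under $\alpha^m$, \emph{uniformly in $m$}. Let $X^i_\circ$ be the state under $\alpha^i_\circ$. The deterministic strategy $\alpha'=(\bar u^i,z^i_\circ)$ has state $X'=\bar X^i+\tilde X^i_\circ$. In both cases of (C2), Jensen's inequality gives, for a.e.\ $t$,
\[
f_i(t,X'_t,\bar u^i_t)=f_i(t,\bar X^i_t,\bar u^i_t)\le\E[f_i(t,X^i_t,u^i_t)] .
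\]
Since $g_i\ge0$ and $\bar X'=\bar X^i$, it follows that $\Phi_i(\alpha')-\Phi_i(\alpha^i)\le\int_0^Tg_i(t,z^i_\circ)dt\le C$. The process $X^i-X'$ is centered, so $m$ drops out of \eqref{eq:VI}, and
\[
\langle\tilde X^i+\beta_i\tilde\Sigma,\;\tilde X^i-\tilde X^i_\circ\rangle\le C .
\]
Dividing by $\beta_i$ and summing gives $\sum_i\beta_i^{-1}\|\tilde X^i\|^2+\|\tilde\Sigma\|^2\le C(1+\sum_i\|\tilde X^i\|)$. Hence
\begin{equation}\label{eq:varbound}
\|\tilde X^i\|\le C\qquad\text{for all $i$ and all $m$}.
\end{equation}

Now suppose that $m=\vartheta\bar\Sigma$, and put $\beta_i^\vartheta=\beta_i-\vartheta(\beta_i-1)\in[1,\beta_i]$. Take $\alpha'=\alpha^i_\circ$ in \eqref{eq:VI}. The right-hand side is at most $\Phi_i(\alpha_\circ^i)-\inf\Phi_i$, and the contribution of the centered parts to the left-hand side is bounded by \eqref{eq:varbound}. Therefore
\[
\langle\bar X^i+\beta_i^\vartheta\bar\Sigma,\;\bar X^i-\bar X^i_\circ\rangle\le C .
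\]
This time we divide by $\beta^\vartheta_i$ and sum, to get $\sum_i\beta_i^{-1}\|\bar X^i\|^2+\|\bar\Sigma\|^2\le C(1+\sum_i\|\bar X^i\|)$. Thus $\|m\|\le\|\bar\Sigma\|\le C$. Schaefer's theorem provides a fixed point $m$ of $\mathcal T$, and $\alpha^m$ is a Nash equilibrium.

\subsection{Third step: uniqueness}

For two equilibria, \eqref{eq:diff} holds with $\Delta m=\Delta\bar\Sigma$. Dividing by $\beta_i$ and summing, we obtain
\[
\sum_i\beta_i^{-1}\|\Delta\tilde X^i\|^2+\|\Delta\tilde\Sigma\|^2+\int_0^TQ(\Delta\bar X_t)\,dt\le0,\qquad Q(x)=\sum_i\frac{x_i(x_i+\one^\top x)}{\beta_i}.
\]
Put $y_i=\beta_i^{-1/2}x_i$, $v_i=\beta_i^{-1/2}$ and $w_i=\beta_i^{1/2}$. The eigenvalues of $\frac12(vw^\top+wv^\top)$ are at least $\frac12(v^\top w-|v||w|)$, and $v^\top w=N$. So
\[
Q(x)=|y|^2+(v^\top y)(w^\top y)\ge\tfrac12\big(N+2-|v||w|\big)|y|^2 .
\]
Under \eqref{eq:disp}, the form $Q$ is positive definite. Hence $\Delta X=0$, and the two equilibria coincide. \qed

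\section{The forward agreement and the risk premium}\label{sec:premium}

We return to the game of Section \ref{sec:two}. We assume that $\ell_p,\ell_c>0$ and that
\begin{equation}\label{eq:sym}
\rho_p=\gamma\rho_c=:\rho,\qquad\gamma-p_1=1,\qquad p_0=2s_0+\gamma\delta,\qquad k_p=k_c,\qquad q_0=c_0 .
\end{equation}
These relations hold in all the numerical experiments of \cite[Section 5]{ABCC}.

\begin{proposition}\label{prop:premium}
Under these assumptions, there is a forward agreement $\lambda^*>0$. If also $\ell_p=\ell_c$ and $\sigma_p=\sigma_c$, then the risk premium of every forward agreement $\lambda^*>0$ has the sign of $\eta_p-\eta_c$.
\end{proposition}

The two claims are proved in the next two subsections.

\subsection{Existence of an agreement}

Write $\kappa=\kappa_1=\kappa_2$ and $\omega_0=\kappa^{-1/2}$. By \eqref{eq:sym}, the vectors $x^\circ$, $X_0$ and $n$ are $s_0$, $\rho q_0$ and $\lambda\rho$ times $(-1,1)^\top$. This vector is an eigenvector of $\widehat\Gamma$ with eigenvalue $\omega_0$. So \eqref{eq:mean} gives $\bar X=(-y,y)^\top$ and $\bar S=s_0$, where $y=y_0+\lambda\rho\chi$ and
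\[
y_0(t)=s_0+(\rho q_0-s_0)\frac{\cosh(\omega_0(T-t))}{\cosh(\omega_0T)},\qquad\chi(t)=\frac{\sinh(\omega_0t)}{\kappa\omega_0\cosh(\omega_0T)}.
\]
Both functions are positive on $(0,T]$. Put $U(\lambda)=\int_0^T(s_0y-\frac\kappa2y'^2)dt$. We have $\kappa y_0''=y_0-s_0$ and $y_0'(T)=\chi(0)=0$, so an integration by parts gives
\[
U(\lambda)-U(0)=\lambda\rho\int_0^Ty_0\chi\,dt-\frac{\kappa\lambda^2\rho^2}2\int_0^T\chi'^2dt .
\]
By Theorem \ref{thm:main}, part 3,
\begin{equation}\label{eq:prices}
\begin{aligned}
\rho(F_p^\lambda-\lambda s_0)&=\mathcal R_1(\lambda)-\mathcal R_1(0)-\big(U(\lambda)-U(0)\big),\\
\rho(F_c^\lambda-\lambda s_0)&=U(\lambda)-U(0)-\big(\mathcal R_2(\lambda)-\mathcal R_2(0)\big).
\end{aligned}
\end{equation}
The equations for $P$ and $V$ depend smoothly on $\lambda^2$, because $l_i+P_{ii}\ge l_i>0$. So each $\mathcal R_i$ is continuous, and $\mathcal R_i(\lambda)-\mathcal R_i(0)=O(\lambda^2)$ near $0$. It follows that $F_c^\lambda-F_p^\lambda>0$ for small $\lambda>0$. On the other hand, $\mathcal R_1+\mathcal R_2\ge0$, since $\sum_i(V\one)_i=\V[S]$. Hence $F_c^\lambda-F_p^\lambda\to-\infty$ as $\lambda\to\infty$. The intermediate value theorem gives $\lambda^*>0$.

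\subsection{The effect of risk aversion}

Now let $l_1=l_2=l$ and $\sigma_1=\sigma_2=\sigma$. We claim that, for every $\lambda$,
\begin{equation}\label{eq:claim}
\operatorname{sign}(\mathcal R_1-\mathcal R_2)=\operatorname{sign}(\beta_1-\beta_2).
\end{equation}
This implies the proposition. Indeed, it gives $\mathcal R_1(0)=\mathcal R_2(0)$. Adding the two lines of \eqref{eq:prices} then yields $2\rho(F^*-\lambda^*s_0)=\mathcal R_1(\lambda^*)-\mathcal R_2(\lambda^*)$, while $\beta_1-\beta_2=2\rho\lambda^2(\eta_p-\eta_c)$.

To prove \eqref{eq:claim}, put $B=\beta_1+\beta_2\ge2$, $w=\beta/B$ and $\omega=\omega_0\sqrt{1+B}$. Then $\Gamma w=\omega w$, and $\Gamma x=\omega_0x$ if $\one^\top x=0$. Fix $s<T$. The $j$-th column of the ratio of matrices in \eqref{eq:fluct} is
\[
\xi^j=\phi\,w+\psi\,(e_j-w),\qquad\phi(t)=\frac{\cosh(\omega(T-t))}{\cosh(\omega(T-s))},\quad\psi(t)=\frac{\cosh(\omega_0(T-t))}{\cosh(\omega_0(T-s))}.
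\]
The corresponding kernels of $\tilde S$ and $\tilde u^*$ are $\phi$ and $(\xi^j)'$. Writing $z_j=z_j^*(s)$, we get from the It\^o isometry
\begin{equation}\label{eq:Ri}
2\mathcal R_i=\int_0^T\!\Big\{\sum_{j=1}^2z_j^2I_{ij}+l(z_i-\sigma)^2\Big\}ds,\quad I_{ij}=\int_s^T\!\big\{2\xi^j_i\phi+(\beta_i-1)\phi^2+\kappa((\xi^j_i)')^2\big\}dt .
\end{equation}
Define $p$ and $\Delta$ by $p=-\kappa\psi'(s)$ and $p+\Delta=-\kappa\phi'(s)$. Then $\Delta>0$, because $\omega>\omega_0$, and $P_{ii}(s)=p+w_i\Delta$. For a smooth function $g$, integration by parts gives
\[
\int_s^T\big\{\kappa\phi'g'+(1+B)\phi g\big\}dt=(p+\Delta)g(s),\qquad\int_s^T\big\{\kappa\psi'g'+\psi g\big\}dt=p\,g(s).
\]
Taking $g=\psi$ in the first identity and $g=\phi$ in the second, we find $\int_s^T\phi\psi\,dt=\Delta/B$. Consequently,
\[
\int_s^T\!\{2\phi\psi+\kappa\phi'\psi'\}dt=p+\frac\Delta B,\qquad\int_s^T\!\{(2+B)\phi^2+\kappa\phi'^2\}dt=p+\Delta+\int_s^T\!\phi^2dt .
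\]
We have $\xi^j_1+\xi^j_2=\phi$ and $\xi^j_1-\xi^j_2=(w_1-w_2)(\phi-\psi)\pm\psi$, with the plus sign for $j=1$ and the minus sign for $j=2$. Therefore
\[
I_{1j}-I_{2j}=(w_1-w_2)\,\Upsilon\pm\Big(p+\frac\Delta B\Big),\qquad\Upsilon=\Delta\Big(1-\frac1B\Big)+\int_s^T\phi^2dt>0 .
\]
Moreover, $l(z_i-\sigma)=-P_{ii}z_i$, so that
\[
l(z_1-\sigma)^2-l(z_2-\sigma)^2=(z_2-z_1)(P_{11}z_1+P_{22}z_2).
\]
Inserting the last two displays in \eqref{eq:Ri}, we arrive at
\[
2(\mathcal R_1-\mathcal R_2)=\int_0^T\Big\{(w_1-w_2)\Upsilon\,(z_1^2+z_2^2)+(z_2-z_1)\frac\Delta B\big((\beta_1-1)z_1+(\beta_2-1)z_2\big)\Big\}ds .
\]
The numbers $z_i=l\sigma/(l+p+w_i\Delta)$ are positive, and $z_2-z_1$ has the sign of $w_1-w_2$. Since $\beta_i\ge1$, this proves \eqref{eq:claim}. \qed

\appendix

\section{Proof of Proposition \ref{prop:counter}}

Take $N=T=3$ and $l_i=\sigma_i=1$. The values of $X_0,s_0,r,\nu$ play no role. Let $a_2$, $a_1$ and $a_3$ have density $13/2$ on $(0,1]$, $(1,2]$ and $(2,3]$, respectively, and density $0$ elsewhere. The integrals of $M$ over these three intervals are
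\[
M_1=\begin{pmatrix}2&1&1\\14&15&14\\1&1&2\end{pmatrix},\quad
M_2=\begin{pmatrix}15&14&14\\1&2&1\\1&1&2\end{pmatrix},\quad
M_3=\begin{pmatrix}2&1&1\\1&2&1\\14&14&15\end{pmatrix}.
\]
For $k>0$ and $\varepsilon\in(0,1)$, define the step functions $\kappa_i$ by
\[
D(t)=\begin{cases}\varepsilon I+(k/\varepsilon)\,e_2e_2^\top,&t\in[0,\varepsilon)\cup[2,2+\varepsilon),\\
\varepsilon I+(k/\varepsilon)\,e_3e_3^\top,&t\in[1,1+\varepsilon),\\
\varepsilon I,&\text{otherwise.}\end{cases}
\]
The equation for $\widehat P$ is the symmetric Riccati equation of a standard linear regulator. It is solvable on $[0,3]$, with $0\le\widehat P(t)\le(3-t)\widehat M$.

We solve the equation for $P$ backward and let $\varepsilon\to0$. Outside the three short intervals, it reads $-dP=M(dt)-\varepsilon P^2dt$. On the short interval of player $i$, reverse time and rescale it to $[0,1]$. The equation becomes $\dot P=-kPe_ie_i^\top P+O(\varepsilon)$, uniformly for bounded $P$. If the initial value has $P_{ii}>0$, the limit equation is solvable on $[0,1]$, and its time-one map is
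\[
\mathcal S_i^k(P)=P-\frac{Pe_ie_i^\top P}{k^{-1}+P_{ii}} .
\]
Suppose that the three pivots $P_{ii}$ in the composition below are positive. By continuous dependence for ordinary differential equations, $P$ then exists on $[0,3]$ for small $\varepsilon$, and
\[
\lim_{\varepsilon\to0}P(0)=\mathcal S^k_2\Big(M_1+\mathcal S^k_3\big(M_2+\mathcal S^k_2(M_3)\big)\Big).
\]
For $k=\infty$ we compute, with exact decimals,
\[
P_2:=M_2+\mathcal S_2^\infty(M_3)=\begin{pmatrix}16.5&14&14.5\\1&2&1\\8&1&10\end{pmatrix},\quad
P_1:=M_1+\mathcal S_3^\infty(P_2)=\begin{pmatrix}6.9&13.55&1\\14.2&16.9&14\\1&1&2\end{pmatrix}.
\]
The pivots are $2$, $10$ and $16.9$, and
\[
\big(\mathcal S_2^\infty(P_1)\big)_{11}=6.9-\frac{13.55\cdot14.2}{16.9}<-4 .
\]
By continuity, we may fix $k$ large and then $\varepsilon$ small so that $P$ exists on $[0,3]$ and $P_{11}(0)<-1$.

Since $P_{11}(3)=0$, the Lipschitz function $1+P_{11}$ vanishes at some $t_0\in(0,3)$. By Lemma \ref{lem:dec}, an equilibrium would satisfy $(1+P_{11}(t))z^1_t=1$ a.e. Then $|z^1_t|\ge C^{-1}|t-t_0|^{-1}$ a.e.\ for some $C>0$, so $z^1$ would not be square-integrable. Hence there is no Nash equilibrium. \qed

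\begin{thebibliography}{99}

\bibitem{ABCC} R.~A\"id, O.~Bonesini, G.~Callegaro and L.~Campi. A McKean-Vlasov game of commodity production, consumption and trading. arXiv:2111.04391, 2021.

\bibitem{BC} A.~Blanchet and G.~Carlier. Remarks on existence and uniqueness of Cournot-Nash equilibria in the non-potential case. \emph{Math. Financ. Econ.} 8, 2014. arXiv:1405.1354.

\bibitem{CDH} Y.~Chen, B.~Djehiche and S.~Hamad\`ene. Mean-field backward-forward stochastic differential equations and nonzero sum stochastic differential games. arXiv:1904.06193, 2019.

\bibitem{FB} L.-B.~Fiechtner and J.~Blanchet. Strategic index reconstitution: differential games, closed-loop equilibria and mean-field dynamics. arXiv:2609.15901, 2026.

\bibitem{FG} S.~Fital and C.-H.~Guo. Convergence of the solution of a nonsymmetric matrix Riccati differential equation to its stable equilibrium solution. \emph{J. Math. Anal. Appl.} 318:648--657, 2006.

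\bibitem{GT} D.~Gilbarg and N.~S.~Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Second edition, Springer, 1983.

\bibitem{GLZ} X.~Guo, X.~Li and Y.~Zhang. An $\alpha$-potential game framework for $N$-player dynamic games. arXiv:2403.16962, 2024.

\bibitem{HS} C.~Hao and J.~Shi. An $\alpha$-potential game approach to $N$-player stochastic linear-quadratic differential games. arXiv:2608.04386, 2026.

\bibitem{MP} E.~Miller and H.~Pham. Linear-quadratic McKean-Vlasov stochastic differential games. arXiv:1812.00632, 2018.

\bibitem{MS} D.~Monderer and L.~S.~Shapley. Potential games. \emph{Games Econom. Behav.} 14:124--143, 1996.

\bibitem{Rog} L.~C.~G.~Rogers. Fluid models in queueing theory and Wiener-Hopf factorization of Markov chains. \emph{Ann. Appl. Probab.} 4:390--413, 1994.

\bibitem{SZ} A.~Schied and T.~Zhang. A state-constrained differential game arising in optimal portfolio liquidation. arXiv:1312.7360, 2013.

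\end{thebibliography}

\end{document}
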